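\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathsf B}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sL}{\mathsf L}
\newcommand{\sV}{\mathsf V}
\newcommand{\sR}{\mathsf R}

\title{Local Neighborhood Selection from a Single Map:\\ Irregular Counties Reveal the Direction of Spatial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of county-level counts sometimes report that a latent spatial effect acts from one compass direction. On a regular lattice with constant weights no data can support such a statement, because a Gaussian autoregression and its reversal have the same law. This paper studies irregular maps. The counts are negative binomial, they are observed once, and every county has its own unknown mean, innovation variance and autoregressive weights, subject only to fixed bounds. We prove three results. (i) Two neighborhood types can be told apart with error exponentially small in a count that is computed from the map alone. (ii) On maps where three counties meet at each corner, the minimax error for telling a half-plane neighborhood from its reverse is $\exp\{-\Theta(K)\}$, up to a boundary correction, where $K$ is the number of counties at which the map departs from a honeycomb. Every county that does not have six neighbors contributes to $K$. The key step is a rigidity theorem for oriented triangulations. (iii) On a random Voronoi map with $n$ counties, all fifteen compass types are recovered in all windows simultaneously from order $\log n$ counties per window, and no procedure can work with a smaller order.
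\end{abstract}

\section{Introduction}
Firearm deaths in the United States are recorded by county. The counts are overdispersed, and their level and spatial dependence change from one part of the map to another. Thakur, Zhao and Bandyopadhyay \cite{tzb} proposed a local analysis of such data in two steps. The first step selects covariates near a county of interest. The second chooses one of fifteen directional neighborhoods for the latent random effect. They report, for example, a western neighborhood for Franklin County in Florida and a south-western one for Crittenden County in Kentucky. Their theorem concerns the first step. It leaves open whether the second step, or any replacement for it, can find the right neighborhood.

There is a large literature on choosing a neighborhood. Zhu, Huang and Reyes \cite{zhu} used penalized likelihood in Gaussian lattice models with a parametric dependence structure. Zhang and Yu \cite{zhangyu} and Miao et al.\ \cite{miao} proved consistent selection among fully specified weight matrices in spatial lag models, where the matrix acts on the regression mean. Merk and Otto \cite{merk} estimated anisotropic weights on a regular lattice, with covariates as instruments and the same weights at every site. De Paula, Rasul and Souza \cite{depaula} identified general weights from panel data. Csisz\'ar and Talata \cite{csiszar} estimated the undirected neighborhood of a translation-invariant Markov field from one realization. Direction is harder. Its ambiguity in stationary Gaussian models goes back to Whittle \cite{whittle}; see Weiss \cite{weiss} for time series and Schlicke \cite{schlicke} for a recent instance in reaction--diffusion systems. Datta et al.\ \cite{datta} found that their directed disease-mapping model gives similar fits under different orderings of the counties. When the joint law is available, as it is with independent replicates, arrows can be identified through colliders \cite{verma} or equal error variances \cite{peters}.

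The positive results above rely on replicates, on instruments, or on parameters shared across sites. None of them covers a latent effect that is seen once, through counts, with weights that change from county to county. We make the following contributions in that setting.
\begin{enumerate}
\item We give a neighborhood selector with an exponential error bound that is uniform over all bounded means, variances and weights (Theorem~\ref{thm:select}). There are more unknown parameters than observations.
\item We prove that a triangulated map hides the direction of a half-plane neighborhood only where it is a honeycomb (Theorem~\ref{thm:rigid}). This gives matching upper and lower bounds on the minimax error exponent, up to constants and a boundary correction (Theorem~\ref{thm:minimax}).
\item On the random Voronoi maps simulated in \cite{tzb}, we find the order of the smallest window in which all fifteen types can be recovered across the map (Theorem~\ref{thm:voronoi}).
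\end{enumerate}
Three ingredients are borrowed. The zero pattern of the precision matrix that we use is the moral graph of graphical modeling \cite{lauritzen}. Incidental parameters are replaced by a mixing distribution, following Kiefer and Wolfowitz \cite{kw}. Separated sets of laws are tested by minimum distance, as in Hoeffding and Wolfowitz \cite{hw}.

Section~\ref{s:motivation} explains the obstacles and states the research problems. Section~\ref{s:methods} describes the model and the selector. Section~\ref{s:theory} contains the assumptions and the theorems, and Section~\ref{s:discussion} discusses their limits. All proofs are in the Supplementary Material.

\section{Motivation}\label{s:motivation}
Let $W$ be the binary matrix of north-eastern neighbors. Then $W^\top$ is the matrix of south-western neighbors. With standard Gaussian innovations, the fields $g=aWg+\epsilon$ and $g=aW^\top g+\epsilon$ have precision matrices
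\[
I-a(W+W^\top)+a^2W^\top W\qquad\text{and}\qquad I-a(W+W^\top)+a^2WW^\top .
\]
The terms of first order in $a$ agree. On an infinite square grid or honeycomb, $W$ is a sum of translations, so $W^\top W=WW^\top$ and the two fields have the same law. Every rule that chooses between them, including the rule in \cite{tzb}, is then wrong at least half of the time under one of the two.

A county map is not a lattice, and its irregularity may break this symmetry. But counties also differ in population, in demographic composition and in how strongly they are tied to their neighbors. These differences could imitate or conceal a second-order effect. With one count per county they cannot be estimated consistently. This leads to three research problems.
\begin{enumerate}
\item Can a neighborhood type be selected when the means, variances and weights are all unknown and all vary by county?
\item Which maps reveal the direction of dependence, and what plays the role of the sample size?
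\item How many counties must a local window contain?
\end{enumerate}

\section{Methods}\label{s:methods}
A \emph{map} is a connected, locally finite graph on a finite or countable set of counties with centers $\bm s_j\in\mathbb R^2$. We write $j\sim k$ for adjacency, $d(j,k)$ for graph distance, and $U_r(j)=\{k:d(j,k)\le r\}$. A \emph{neighborhood type} $m\in\{1,\dots,q\}$ assigns to each county a set $\N_m(j)\subseteq\{k:k\sim j\}$. For the \emph{compass types}, split the directions into four right-angled sectors centered on N, E, S and W. Each nonempty set $m$ of sectors defines $\N_m(j)$ as the set of $k\sim j$ with $\bm s_k-\bm s_j$ in one of those sectors. This gives the $q=15$ types of \cite{tzb}.

\subsection{Latent Neighborhood Model}
The counts are conditionally independent given a latent field $g$, and
\begin{equation}\label{eq:model}
Y_j\mid g\sim \mathrm{NB}\bigl(e^{b_j+g_j},\sigma\bigr),\qquad
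g_j=\sum_{k\sim j}a_{jk}g_k+\epsilon_j ,
\end{equation}
with independent $\epsilon_j\sim N(0,\tau_j^2)$. Here $\mathrm{NB}(\mu,\sigma)$ is Poisson with mean $\mu G$, where $G$ is gamma with mean $1$ and variance $\sigma$. For $\sigma=0$ we set $G=1$. With $A=(a_{jk})$, the field is $g=\sum_{t\ge0}A^t\epsilon$. The parameter $\theta=(b,A,\tau,\sigma)$ is unknown.

The simulation model of \cite{tzb} has this form, with $b_j=\beta_0+\sum_k\beta_k(\bm s_j)X_k(\bm s_j)$. We impose no regression structure on $b$. Thus the covariates may be numerous or unobserved, and their coefficient surfaces may be discontinuous.

\subsection{Local Neighborhood Selection}\label{ss:witness}
The counts are observed in a finite window $\B$. The selector uses constants $\Lambda\ge1$ and $0<\kappa\le\rho<1$, which bound the parameters as in Section~\ref{s:theory}, and a constant $M\ge1$. A county $j$ is \emph{tame} if
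\[
\sum_k\rho^{d(j,k)/2}\le M .
\]
If graph balls have uniformly polynomial growth, every county is tame for a suitable $M$.

Type $m$ \emph{joins} two distinct, non-adjacent counties $j,k$ if $\{j,k\}\subseteq\N_m(l)$ for some $l$. The pair is \emph{unbalanced} for $(m,m')$ if exactly one of the two types joins it. These pairs matter because the precision matrix $Q=(I-A)^\top\operatorname{diag}(\tau_l^{-2})(I-A)$ satisfies
\begin{equation}\label{eq:Q}
Q_{jk}=\sum_l a_{lj}a_{lk}/\tau_l^2\qquad(j\ne k,\ j\not\sim k).
\end{equation}
At an unbalanced pair this entry is positive under one type and zero under the other, whatever the positive weights are.

A \emph{witness} for $(m,m')$ is a tame county $j$ with $U_2(j)\subseteq\B$ that belongs to an unbalanced pair $\{j,k\}$. We fix one such pair for each witness. The \emph{patch} of $j$ is $U_2(j)$, listed with $j$ first and $k$ second. Let $D_{m,m'}(\B)$ be the number of witnesses. It does not depend on the counts.

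\subsection{Computational Details}
Put
\[
\Delta=\frac{M}{\rho^2},\quad C_0=\frac{\Lambda}{(1-\sqrt\rho)^2},\quad
\Lambda_1=\max\Bigl\{\frac{C_0M}{\rho},\Lambda\Delta^2\Bigr\},\quad \delta=\frac{\kappa^2}{\Lambda\Delta^2}.
\]
A tame county has $|U_4(j)|\le\Delta$. For $3\le p\le\Delta$, consider pairs $(b,S)$ with $b\in[-\Lambda,\Lambda]^p$ and $S$ a symmetric $p\times p$ matrix with spectrum in $[\Lambda_1^{-1},\Lambda_1]$. Let $\mathcal K_0^p$ consist of those with $(S^{-1})_{12}=0$, and $\mathcal K_1^p$ of those with $(S^{-1})_{12}\ge\delta$.

Let $P_{b,S,\sigma}$ be the law of $p$ conditionally independent $\mathrm{NB}(e^{\eta_i},\sigma)$ counts with $\eta\sim N(b,S)$. For $e\in\{0,1\}$, form all the mixtures
\begin{equation}\label{eq:mix}
\int P_{b,S,\sigma}\,d\pi(b,S),\qquad \pi\text{ a probability on }\mathcal K_e^p,\quad \sigma\in[0,\Lambda].
\end{equation}
Let $\mathcal C_e^{p,T}$ be the set of their images when every count is truncated at $T$. It is a set of probability vectors on $\{0,\dots,T\}^p$. Lemma~\ref{lem:sep} gives a level $T_p$ at which $\mathcal C_0^{p,T_p}$ and $\mathcal C_1^{p,T_p}$ are a positive distance apart. These sets depend on neither the map nor the data. Algorithm~\ref{alg} compares a histogram of the patches with them.

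\begin{algorithm}[h!]
\caption{Local neighborhood selection in a window $\B$.}\label{alg}
\begin{algorithmic}[1]
\For{each pair of types $\{m,m'\}$}
\State Group the witnesses by patch size $p$ and by the type that joins their pair. Keep a largest group.
\State Keep a maximal subset of it with mutual distances at least $5$.
\State Compute the empirical distribution $\widehat H$ of the count vectors of these patches, truncated at $T_p$.
\State The joining type wins if $\widehat H$ is closer in sup norm to $\mathcal C_1^{p,T_p}$ than to $\mathcal C_0^{p,T_p}$. Otherwise the other type wins. If there is no witness, choose either.
\EndFor
\State Return the type $\widehat m$ that wins all its comparisons, or any type if there is none.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{s:theory}
\begin{assumption}\label{a:bound}
For all $j$, $|b_j|\le\Lambda$ and $\Lambda^{-1}\le\tau_j^2\le\Lambda$. Also $0\le\sigma\le\Lambda$.
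\end{assumption}
\begin{assumption}\label{a:stable}
The weights are nonnegative, $a_{jk}=0$ unless $j\sim k$, and $\sum_ka_{jk}\le\rho$ for all $j$.
\end{assumption}
\begin{assumption}[Type $m$ on $\B$]\label{a:type}
For $j\in\B$, $a_{jk}\ge\kappa/\deg(j)$ if $k\in\N_m(j)$, and $a_{jk}=0$ otherwise.
\end{assumption}
Let $\Theta_m(\B)$ be the set of parameters that satisfy all three assumptions. A-\ref{a:bound} requires no smoothness or sparsity. A-\ref{a:stable} is the usual stability condition, and $\rho$ may be any number below one. A-\ref{a:type} is a minimum signal condition. It covers row-standardized weights with county-specific coefficients in $[\kappa,\rho]$, and it leaves the neighborhoods outside $\B$ free. The letters $c$ and $C$ denote positive constants that depend only on $(\Lambda,\rho,\kappa,M)$ and may change between occurrences.

\begin{theorem}\label{thm:select}
For every map, finite window $\B$ and list of types, Algorithm~\ref{alg} satisfies
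\[
\sup_{\theta\in\Theta_m(\B)}\Prob_\theta(\widehat m\ne m)\le C\sum_{m'\ne m}\exp\{-c\,D_{m,m'}(\B)\}\qquad\text{for every }m.
\]
\end{theorem}

This answers the first problem whenever witnesses are plentiful. We next determine where they occur for a reversal of direction.

A map is \emph{triangulated} if the segments between adjacent centers form a locally finite triangulation of the plane or of a simple polygon. Voronoi maps of the plane with generic seeds, where three cells meet at each corner, are the basic example. A \emph{border} county is one whose center lies on the boundary of the polygon. Fix a direction $\bm u$ that is perpendicular to no edge, and call $\bm u^\top\bm s_j$ the \emph{height} of $j$. Let $\N_+(j)$ and $\N_-(j)$ be the upper and the lower neighbors of $j$. The compass pairs NE/SW and NW/SE are of this form.

A county is \emph{regular} if it is not a border county and the following hold:
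\begin{itemize}
\item it has exactly three upper neighbors, and the middle one in angular order is the highest;
\item it has exactly three lower neighbors, and the middle one is the lowest.
\end{itemize}
Otherwise it is \emph{irregular}. Every cell of the infinite honeycomb is regular. Every county of degree other than six is irregular, for all $\bm u$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Consider the types $(+,-)$ on a triangulated map.
\begin{itemize}
\item[(i).] If $U_5(v)$ contains no border county and no member of an unbalanced pair, then $v$ is regular.
\item[(ii).] If all counties in $U_3(j)$ are regular, then for every $k$ the counties $j$ and $k$ have as many common upper neighbors as common lower neighbors.
\end{itemize}
\end{theorem}

Thus each interior irregularity leaves a mark on the zero pattern of $Q$ that no choice of positive weights and variances can remove. Define the minimax error for the direction by
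\[
\mathcal R(\B)=\inf_{\widetilde m}\ \max_{m\in\{+,-\}}\ \sup_{\theta\in\Theta_m(\B)}\Prob_\theta(\widetilde m\ne m),
\]
where $\widetilde m$ ranges over all rules based on $(Y_j)_{j\in\B}$. We count the irregular counties in two ways:
\begin{align*}
K_{\rm in}(\B)&=\#\{v\text{ irregular}:\ U_7(v)\subseteq\B,\ U_5(v)\text{ has no border county}\},\\
K_{\rm out}(\B)&=\sum_{v\text{ irregular}}\rho^{d(v,\B)/2}.
\end{align*}
Both give weight one to each irregular county well inside the window and the map. The second also includes the remaining ones, discounted geometrically with their distance from $\B$.

\begin{theorem}[Minimax error for the direction]\label{thm:minimax}
Suppose the map is triangulated and all counties are tame.
\begin{itemize}
\item[(i).] For every finite window,
\[
\tfrac14\exp\{-C\,K_{\rm out}(\B)\}\ \le\ \mathcal R(\B)\ \le\ C\exp\{-c\,K_{\rm in}(\B)\}.
\]
The lower bound holds already for a choice between two fully specified parameters.
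\item[(ii).] Let the map triangulate the plane and have $K\le\infty$ irregular counties, and let $\B_n$ increase to the whole map. Then
\[
\tfrac14e^{-CK}\le\lim_n\mathcal R(\B_n)\le Ce^{-cK}.
\]
In particular, the direction can be selected with uniform consistency if and only if $K=\infty$.
\end{itemize}
\end{theorem}

This answers the second problem. The sample size for the direction is the number of irregular counties, however many regular ones surround them. Knowing all the nuisance parameters improves the worst-case exponent by at most a constant factor.

For the third problem, draw $n$ independent uniform seeds in the unit square. The counties are their Voronoi cells in the square, and two counties are adjacent if they share an edge. As in \cite{tzb}, the window of county $i$ is $\B_i=\{j:\|\bm s_j-\bm s_i\|\le h_n\}$, with $h_n\le1$. Put $N_n=nh_n^2$. For a procedure that assigns a compass type $\widetilde m_i$ to every county, define the simultaneous error on a given map by
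\[
\mathcal E_n(\widetilde m)=\sup_\theta\ \Prob_\theta\bigl(\widetilde m_i\ne m\text{ for some }(i,m)\text{ with }\theta\in\Theta_m(\B_i)\bigr).
\]
The supremum is over all $\theta$ satisfying A-\ref{a:bound} and A-\ref{a:stable}. The type may therefore change across the map, and the procedure must be right in every window on which it is constant.

\begin{theorem}[Smallest window]\label{thm:voronoi}
There are constants $M,c,c_1,C_1>0$, depending only on $(\Lambda,\rho,\kappa)$, with the following properties.
\begin{itemize}
\item[(i).] If $N_n\ge C_1\log n$ and $n$ is large, then with probability at least $1-e^{-cN_n}$ over the map, Algorithm~\ref{alg} applied to each window has $\mathcal E_n(\widehat m)\le e^{-cN_n}$.
\item[(ii).] If $N_n\le c_1\log n$, then with probability tending to one over the map, every procedure has $\mathcal E_n(\widetilde m)\ge\frac12$, even if it uses all $n$ counts.
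\end{itemize}
\end{theorem}

The critical bandwidth is thus of order $\sqrt{\log n/n}$. Theorem~\ref{thm:voronoi} assumes no bound on the degrees or on the column sums of $A$.

\section{Discussion}\label{s:discussion}
The results show that the local directional question asked in \cite{tzb} can be answered from one map, and that the information comes from the irregularity of the county boundaries. The selector does not use covariates, so its guarantee is unaffected by errors in a preceding variable selection step. The numbers $D_{m,m'}$, $K_{\rm in}$ and $K_{\rm out}$ can be computed before any counts are seen.

There are several limits. The constant $c$ in Theorem~\ref{thm:select} comes from a compactness argument and may be very small. The theorems determine orders of magnitude, and they do not certify a reported direction in a window of a few dozen counties. The proofs use Gaussian innovations and a common dispersion. Some bound on $b$ is also necessary. Without one, we could draw $b$ from the law of the reversed field, and $b+g$ would have the same law under both directions.

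The bounds match for half-plane reversals on triangulated maps and for all compass types on random Voronoi maps. For other pairs of types on a general map we do not claim that the exponent in Theorem~\ref{thm:select} is optimal. The honeycomb criterion itself does not extend to single sectors. In an infinite wall of tall, narrow bricks of varying widths, types E and W with constant weights both give independent stationary Gaussian autoregressions along the rows, and their laws coincide. The exact exponent for every pair of types on every map remains open.

\newpage
\section*{Supplementary Material}
Besides the Hoeffding and Chernoff bounds, we use the following standard facts \cite{blm,tsybakov}.
\begin{itemize}
\item \emph{Gaussian concentration.} If $Z\sim N(0,S)$ and $F$ is $L$-Lipschitz, then $\Prob(|F(Z)-\E F(Z)|\ge x)\le2\exp\{-x^2/(2L^2\|S\|)\}$.
\item \emph{Two hypotheses.} Every test between $P$ and $P'$ has maximal error at least $\frac14e^{-\KL(P\|P')}$.
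\item \emph{Fano's inequality.} For any law $P_0$, a rule that chooses among $P_1,\dots,P_J$ has average success probability at most $\{\max_t\KL(P_t\|P_0)+\log2\}/\log J$.
\end{itemize}
When two parameters share $b$ and $\sigma$, the divergence between the laws of the counts is at most that between the latent fields, by the data processing inequality.

\subsection*{Proof of Theorem~\ref{thm:select}}
Let $\Sigma$ be the covariance of $g$, and $\Sigma_V$ its restriction to a set $V$.

\begin{lemma}\label{lem:cov}
Under A-\ref{a:bound} and A-\ref{a:stable}:
\begin{itemize}
\item[(a)] $Q\Sigma=I$ and $0\le\Sigma_{jk}\le C_0\rho^{d(j,k)/2}$.
\item[(b)] If each county of $V$ is within distance $2$ of a tame county, then $\|\Sigma_V\|\le\Lambda_1$.
\item[(c)] If $j$ is tame and $U=U_2(j)$, then $\Sigma_U\succeq\Lambda_1^{-1}I$ and $(\Sigma_U^{-1})_{jk}=Q_{jk}$ for $k\in U$.
\end{itemize}
\end{lemma}
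\begin{proof}
We have $\Sigma_{jk}=\sum_{s,t\ge0}\sum_l(A^s)_{jl}\tau_l^2(A^t)_{kl}$. The inner sum is at most $\Lambda\rho^{s+t}$, and it vanishes if $s+t<d(j,k)$. This gives the bound in (a). Put $\xi=(I-A)^\top\operatorname{diag}(\tau_l^{-2})\epsilon=Qg$, in which each coordinate is a finite sum. Then $\operatorname{Cov}(\xi)=Q$ and $\operatorname{Cov}(\xi,g)=I$, so $Q\Sigma=I$.

In (b), every row sum of the nonnegative symmetric matrix $\Sigma_V$ is at most $C_0M/\rho$.

In (c), $Q_{vv}\le\Lambda(1+\deg v)\le\Lambda\Delta$ for $v\in U$, so $\tr Q_U\le\Lambda_1$. For $x$ supported on $U$,
\[
\|x\|^4=\operatorname{Cov}(x^\top\xi,x^\top g)^2\le(x^\top Qx)(x^\top\Sigma x)\le\Lambda_1\|x\|^2\,x^\top\Sigma x .
\]
Finally, row $j$ of $Q$ is supported on $U$. Hence $Q\Sigma=I$ shows that it is also row $j$ of $\Sigma_U^{-1}$.
\end{proof}

\begin{lemma}\label{lem:sep}
For each $3\le p\le\Delta$ there are $T_p\ge1$ and $\zeta_p>0$, depending only on $p$ and $(\Lambda,\rho,\kappa,M)$, such that $\mathcal C_0^{p,T_p}$ and $\mathcal C_1^{p,T_p}$ are at least $\zeta_p$ apart in sup norm.
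\end{lemma}
\begin{proof}
Suppose the distance is zero for every $T$. For each $T$ choose $(\pi_e^T,\sigma_e^T)$, $e=0,1$, whose truncated mixtures differ by at most $1/T$. The sets $\mathcal K_e^p$ are compact, so along a subsequence $\pi_e^T\to\pi_e$ weakly and $\sigma_e^T\to\sigma_e$. For each $y$, the probability $P_{b,S,\sigma}(y)$ is jointly continuous in $(b,S,\sigma)$. Hence $(\pi_0,\sigma_0)$ and $(\pi_1,\sigma_1)$ give the same mixture \eqref{eq:mix}.

Under either mixture, the counts are conditionally independent Poisson variables with means $\lambda_i=G_ie^{\eta_i}$, where the gamma variables $G_i$ are independent of each other and of $\eta$. Since
\[
\E\prod_iz_i^{Y_i}=\E\exp\Bigl\{-\sum_i(1-z_i)\lambda_i\Bigr\},\qquad z\in(0,1)^p,
\]
and a Laplace transform on an open set determines the law, $\lambda$ has the same law in both cases. For $t>0$, $\E\lambda_1^{-t}$ is finite exactly when $t\sigma<1$. Therefore $\sigma_0=\sigma_1=\sigma$. The characteristic function of $\log G_i$ is $\sigma^{\mathrm it}\Gamma(1/\sigma+\mathrm it)/\Gamma(1/\sigma)$, or $1$ if $\sigma=0$, and it has no zeros. So $\eta$ also has the same law in both cases. With $\varphi_{b,S}$ the normal density, the positive continuous functions $f_e=\int\varphi_{b,S}\,d\pi_e$ must be equal.

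Now let $x_\pm=(R,\pm R,0,\dots,0)^\top$ with $R>0$. Then
\[
\log\frac{\varphi_{b,S}(x_+)}{\varphi_{b,S}(x_-)}=-2R^2(S^{-1})_{12}+2R(S^{-1}b)_2 ,
\]
and $|(S^{-1}b)_2|\le C':=\Lambda_1\Lambda\sqrt p$. Integrating against $\pi_0$ and $\pi_1$ gives
\[
f_0(x_+)\ge e^{-2C'R}f_0(x_-),\qquad f_1(x_+)\le e^{-2\delta R^2+2C'R}f_1(x_-).
\]
For $R>2C'/\delta$ this contradicts $f_0=f_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Fix $\theta\in\Theta_m(\B)$ and $m'\ne m$ with $D=D_{m,m'}(\B)\ge1$. The case $D=0$ is trivial. There are at most $2\Delta$ groups, and each retained witness excludes at most $\Delta$ witnesses, itself included. So Algorithm~\ref{alg} retains $J\ge D/(2\Delta^2)$ disjoint patches of a common size $p$. Write $T=T_p$ and $\zeta=\zeta_p$.

Let $e=1$ if $m$ is the joining type, and $e=0$ otherwise. For a retained pair $\{j,k\}$, every $l$ that contributes to \eqref{eq:Q} is adjacent to $j$. It therefore lies in $\B$ and has degree at most $\Delta$. By A-\ref{a:type}, $Q_{jk}\ge\delta$ if $e=1$, and $Q_{jk}=0$ if $e=0$. By Lemma~\ref{lem:cov}, $(b_U,\Sigma_U)\in\mathcal K_e^p$ for every retained patch $U$. Taking $\pi$ to be the empirical distribution of these $J$ pairs gives $\E\widehat H\in\mathcal C_e^{p,T}$. By Lemma~\ref{lem:sep}, $m$ wins whenever $\|\widehat H-\E\widehat H\|_\infty<\zeta/2$.

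Fix $y\in\{0,\dots,T\}^p$ and put $F(g)=\E\{\widehat H(y)\mid g\}$. Given $g$ the patches are independent, so
\[
\Prob\bigl(|\widehat H(y)-F(g)|\ge\zeta/4\bigr)\le2e^{-J\zeta^2/8}.
\]
If $Y$ is Poisson with mean $Ge^{\eta}$, then $\partial_\eta\Prob(Y\le r)=-(r+1)\Prob(Y=r+1)$. After averaging over $G$, each probability of a truncated count is therefore $2T$-Lipschitz in $\eta$. Thus $F$ depends on $pJ$ coordinates, with partial derivatives bounded by $2T/J$, and it is $2T\sqrt{p/J}$-Lipschitz. Lemma~\ref{lem:cov}(b) and Gaussian concentration give
\[
\Prob\bigl(|F(g)-\E F(g)|\ge\zeta/4\bigr)\le2\exp\{-J\zeta^2/(128\Lambda_1T^2p)\}.
\]
A union bound over $y$ and $m'$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rigid}}
\begin{proof}[Proof of (i)]
Identify counties with their centers, and write $j<k$ if $j$ is lower than $k$. A non-adjacent pair is unbalanced when it has a common upper neighbor but no common lower neighbor, or the reverse. Call a vertex \emph{clean} if it is not on the border and belongs to no unbalanced pair. At a non-border vertex, consecutive edges make angles less than $\pi$. Its upper neighbors and its lower neighbors therefore form two nonempty consecutive runs.

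The words \emph{inside} and \emph{outside} exclude the cycle in question. The inner and outer \emph{apex} of an edge of a cycle are the third vertices of the two faces on that edge. Planarity gives the following fact.
\begin{itemize}
\item[(P)] Let $x$ be a clean vertex inside a cycle and $y$ a vertex outside it. Then $x\not\sim y$, and all their common neighbors lie on the cycle. So the cycle contains a common upper neighbor of $x$ and $y$ if and only if it contains a common lower neighbor.
\end{itemize}
A triangle is \emph{separating} if it has a vertex inside. Each of its corners then has a neighbor inside. A \emph{diamond} $(o;j,k;t)$ is a cycle $o,j,t,k$ with $o<j<t$, $o<k<t$ and $j\not\sim k$. Its \emph{sides} are $j$ and $k$, and its inside is the region between the two rising paths. It is \emph{loaded at $j$} if $j$ has a neighbor inside. If it is not loaded at $j$, then $jo$ and $jt$ are consecutive edges at $j$, and $ojt$ is a face contained in the diamond.

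\medskip\noindent\emph{Step 0: the outer apex.}
Let $j$ be a side of a diamond, or the vertex of middle height of a triangle, with bottom $o$ and top $t$. Suppose that $j$ has a neighbor inside and that $U_1(o)\cup U_1(t)$ is clean. Turning from $jo$ to $jt$ through the inside, we meet lower neighbors of $j$ first and upper neighbors afterwards. After replacing $\bm u$ by $-\bm u$ if necessary, which exchanges $o$ and $t$, we may thus assume that the inner apex $x$ of $oj$ is inside and $o<x<j$.

Let $y$ be the outer apex of $oj$. We claim that
\begin{equation}\label{eq:apex}
\text{if $y$ is outside, then } o<y<t .
\end{equation}
If $y<o$, then $j$ is a common upper neighbor of $x$ and $y$, while no vertex of the cycle is below $y$. This contradicts (P). Hence $o$ is a common lower neighbor of $x$ and $y$. By (P), some vertex of the cycle is above $y$, so $y<t$. This proves \eqref{eq:apex}. In this case $oj$ lies, among the rising edges at $o$, between $oy$ and the other edge of the cycle.

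\medskip\noindent\emph{Step 1: if $U_2(k)$ is clean, a diamond with sides $j,k$ that is loaded at $j$ is contained in a separating triangle with middle vertex $k$.}

Consider the diamonds that contain the given one, have $k$ as a side, and are loaded at their other side. There are finitely many. Choose one that is maximal under inclusion, call it $(o;j,k;t)$, and apply Step 0 to it. We have $y\ne k$, because $j\not\sim k$. If $y=t$, the union of the diamond and the face $ojt$ is the triangle $okt$. It has $j$ inside, and we are done.

Otherwise $y$ is outside and $o<y<t$. If $y\sim k$, the triangle $oyk$ has $j$ inside. The neighbor $t$ of $j$ then lies in the closed triangle, which is impossible because $t$ is above all three corners. So $y\not\sim k$. These two vertices have the common lower neighbor $o$, and $k$ is clean. They therefore have a common upper neighbor $t'$, and $t'\ne j$ because $j\not\sim k$.

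The edge $oj$ enters the diamond $(o;y,k;t')$, so $j$ is inside it and it is loaded at $y$. The neighbor $t$ of $j$ is inside it or equals $t'$. In both cases it contains the whole cycle $o,j,t,k$. This contradicts maximality.

\medskip\noindent\emph{Step 2: if $U_3(w)$ is clean, $w$ is not a corner of a separating triangle.}

Suppose it is, and let $o$ and $t$ be the bottom and top of that triangle. Then $U_2(o)\cup U_2(t)$ is clean. Among the separating triangles with this bottom and top, choose a maximal one, $ojt$. We first note that
\begin{equation}\label{eq:extreme}
\begin{gathered}
t\text{ is the unique highest neighbor of }o,\\ o\text{ is the unique lowest neighbor of }t.
\end{gathered}
\end{equation}
Indeed, another neighbor of $o$ at least as high as $t$ would be outside. It would share the lower neighbor $o$ with an inside neighbor of $o$, and no corner is above it. This contradicts (P). The second statement is symmetric.

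Apply Step 0 to the triangle. The outer apex $y$ of $oj$ is outside, so $o<y<t$. If $y\sim t$, then $oyt$ is a larger separating triangle with the same bottom and top. So $y\not\sim t$. As $y$ and $t$ share the lower neighbor $o$, they share an upper neighbor $z$. The diamond $(o;y,t;z)$ has $j$ inside, so it is loaded at $y$. By Step 1 with $k=t$, it is contained in a triangle with corners $o'<t<t'$. The corner $o'$ is a neighbor of $t$ and is no higher than $o$, so $o'=o$ by \eqref{eq:extreme}. Then $t'$ is a neighbor of $o$ above $t$, contradicting \eqref{eq:extreme}.

\medskip\noindent\emph{Step 3: if $U_4(w)$ is clean, $w$ has at most three lower neighbors, and if it has three, the middle one is the lowest. The symmetric statement holds for upper neighbors.}

List the lower neighbors in angular order as $p_1,\dots,p_r$, and take $i'\ge i+2$. If $p_i\sim p_{i'}$, the triangle $wp_ip_{i'}$ has $p_{i+1}$ inside, contrary to Step 2. So $p_i$ and $p_{i'}$ are not adjacent. They share the upper neighbor $w$, and hence a lower neighbor $o$. By Steps 1 and 2, applied at $p_i$ and at $p_{i'}$, the diamond $(o;p_i,p_{i'};w)$ is loaded at neither side. It is therefore the union of the faces $op_iw$ and $op_{i'}w$. Thus $i'=i+2$ and $p_{i+1}=o$, which proves the claim.

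\medskip\noindent\emph{Step 4: conclusion.}
Step 3 applies to $v$ and to all its neighbors. Suppose $v$ has at most two upper neighbors, and let $t$ be the highest. The third vertices of the two faces on $vt$ are both below $t$, and at least one of them is below $v$. Then $v$ is the middle one of three consecutive lower neighbors of $t$ without being the lowest. This contradicts Step 3 at $t$. So $v$ has exactly three upper neighbors, and by symmetry exactly three lower neighbors. Step 3 at $v$ shows that $v$ is regular.
\end{proof}

\begin{proof}[Proof of (ii)]
For a regular vertex $v$, let $\sL v,\sV v,\sR v$ be its left, middle and right upper neighbors. Let $\bar\sL v,\bar\sV v,\bar\sR v$ be its right, middle and left lower neighbors.

Take $v\in U_2(j)$, so that $v$ and its neighbors are regular. In the face with corners $v<\sL v<\sV v$, the vertex $\sL v$ lies to the left of the opposite edge. So $v$ is its rightmost lower neighbor and $\sV v$ is its rightmost upper neighbor. The mirror statement holds for $\sR v$. Also $\sL v,v,\sR v$ are consecutive lower neighbors of $\sV v$. Therefore
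\[
\bar\sL\sL v=\bar\sR\sR v=\bar\sV\sV v=v,\qquad \sR\sL v=\sL\sR v=\sV v .
\]
A half-turn of the plane gives the same identities with barred and unbarred letters exchanged. Hence each letter commutes at $j$ with its own barred version. Moreover,
\begin{gather*}
\sL\bar\sR j=\bar\sR\sR\sL\bar\sR j=\bar\sR\sL\sR\bar\sR j=\bar\sR\sL j,\\
\sV\bar\sL j=\sR\sL\bar\sL j=\sR j=\bar\sL\sL\sR j=\bar\sL\sV j .
\end{gather*}
The other four cases follow by exchanging left with right and barred with unbarred letters. So the nine walks from $j$ that go down and then up have the same endpoints, with multiplicity, as the nine that go up and then down.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}
By Theorem~\ref{thm:rigid}(i), each $v$ counted in $K_{\rm in}(\B)$ has a member $j$ of an unbalanced pair in $U_5(v)$. Since $U_2(j)\subseteq U_7(v)\subseteq\B$, this $j$ is a witness. It serves at most $|U_5(j)|\le M\rho^{-5/2}$ counties $v$. Hence $D_{+,-}(\B)\ge cK_{\rm in}(\B)$, and Theorem~\ref{thm:select} gives the upper bound.

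For the lower bound, take $b=0$, $\tau_j=1$, a common $\sigma$, and
\[
a^\pm_{jk}=\frac{\kappa}{\deg(j)}\,\mathbf 1\{k\in\N_\pm(j)\}\quad\text{for all }j .
\]
These parameters lie in $\Theta_\pm(\B)$. The degrees are bounded, so $Q_\pm$ are operators on $\ell^2$ of norm at most $C$. By Lemma~\ref{lem:cov} the same holds for their inverses $\Sigma_\pm$.

Let $Z$ be the set of counties within distance $3$ of an irregular county. If $j\notin Z$, all the weights that enter row $j$ of $Q_\pm$ equal $\kappa/6$. Those rows are then given by the display in Section~\ref{s:motivation}, with $a=\kappa/6$ and $W_{jk}=\mathbf 1\{k\in\N_+(j)\}$. They agree by Theorem~\ref{thm:rigid}(ii). So the nonzero rows of $Q_--Q_+$ lie in $Z$. From $\Sigma_+-\Sigma_-=\Sigma_+(Q_--Q_+)\Sigma_-$, Lemma~\ref{lem:cov}(a) and tameness, we obtain
\[
\|(\Sigma_+-\Sigma_-)_\B\|_F^2\le C\sum_{j\in Z}\sum_{k\in\B}(\Sigma_+)_{kj}^2
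\le C\sum_{j\in Z}\rho^{d(j,\B)/2}\le CK_{\rm out}(\B).
\]
The divergence between the two laws of $(g_j)_{j\in\B}$ is $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i\in[c,C]$ are the eigenvalues of $(\Sigma_-)_\B^{-1/2}(\Sigma_+)_\B(\Sigma_-)_\B^{-1/2}$. It is at most $C\sum_i(\lambda_i-1)^2\le CK_{\rm out}(\B)$. The bound for two hypotheses proves (i).

In (ii), $\mathcal R(\B_n)$ is nonincreasing, because the data grow and the parameter sets shrink. Both $K_{\rm in}(\B_n)$ and $K_{\rm out}(\B_n)$ increase to $K$, so (ii) follows from (i).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:voronoi}}
Rescale the square to $\mathcal S=[0,\sqrt n]^2$, so that the windows have radius $h=\sqrt{N_n}$. Write $\mathbb D(x,t)$ for the closed disc of radius $t$ about $x$. Almost surely the seeds are in general position, and cells that touch share an edge.

\begin{proof}[Proof of (i)]
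We first let the seeds form a Poisson process of unit rate on $\mathcal S$. An \emph{anchor} is a point $a\in7\mathbb Z^2$ with $\mathbb D(a,3)\subseteq\mathcal S$.

\medskip\noindent\emph{Step 1: a pattern that separates all fifteen types.}
Put $\omega=10^{-4}$. Call an anchor $a$ \emph{marked} if the following hold:
\begin{itemize}
\item the open unit disc about $a$ contains exactly one seed $\bm s_l$, and $\|\bm s_l-a\|\le\omega$;
\item every $x$ with $1\le\|x-a\|\le2$ is within $\omega$ of a seed.
\end{itemize}
Anchors are marked independently, with a common probability $p_0>0$.

Translate a marked anchor to the origin. Suppose $\|x\|=r\le2$ and $x$ lies in the cell of $j\ne l$. Then $1-r\le\|x-\bm s_j\|\le r+\omega$, so $r\ge1/4$. Put $\hat x=x/\min(r,1)$. We claim that
\begin{equation}\label{eq:ring}
\|\bm s_j-\hat x\|\le4\sqrt\omega=0.04 .
\end{equation}
This is immediate if $r\ge1$. If $r<1$, then $\|\bm s_j\|\ge1$ and the presence of a seed within $\omega$ of $\hat x$ give
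\[
r\|\bm s_j-\hat x\|^2+(1-r)^2\le\|\bm s_j-x\|^2\le(1-r+\omega)^2,
\]
and \eqref{eq:ring} follows.

For a unit vector $e$, the segment from $0$ to $e$ leaves the cell of $l$. By \eqref{eq:ring} at the exit point, $l$ has a neighbor $j$ with $\|\bm s_j-e\|\le0.04$. The cell of $j$ is convex, and by \eqref{eq:ring} it misses the circle of radius $2$. So it lies in $\mathbb D(0,2)$. Applying \eqref{eq:ring} at a shared boundary point shows that every neighbor of $j$ other than $l$ has its seed within $0.08$ of $\bm s_j$.

Now fix a compass sector, and take $e$ at the angles $\pm\pi/8$ from its axis. We obtain two neighbors $j,k$ of $l$ in that sector, with $\|\bm s_j-\bm s_k\|\ge2\sin(\pi/8)-0.08>0.16$. They are not adjacent, and $l$ is their only common neighbor. A compass type therefore joins them exactly when it contains the sector. Two distinct types differ in some sector. So for every $m\ne m'$ there is an unbalanced pair with both seeds in $\mathbb D(a,2)$.

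\medskip\noindent\emph{Step 2: a condition for tameness.}
Choose $\alpha\in(0,\frac12]$ with $(1+4\alpha)^2\sqrt\rho<1$, and put $\alpha_1=\alpha^2/50$. Let $r(x)$ be the distance from $x$ to the nearest seed. For a constant $L\ge1$ to be fixed in Step 3, define the measure
\[
\nu(E)=L^{-1}\#\{\text{seeds in }E\}+\operatorname{area}\{x\in E\cap\mathcal S:r(x)>L\}.
\]
Call an anchor $a$ \emph{safe} if $\nu(\mathbb D(a,t))\le\alpha_1t^2$ for all $t\ge1$. Let $a$ be safe and marked. Then $\mathbb D(a,t)$ contains at most $Lt^2$ seeds for $t\ge1$, and
\begin{equation}\label{eq:void}
r(x)\le2L+\alpha\|x-a\|\qquad(x\in\mathcal S).
\end{equation}
To see this, suppose \eqref{eq:void} fails at $x$, and put $r=r(x)\le\sqrt{2n}$. The set $\mathbb D(x,r/3)\cap\mathcal S$ contains a quarter disc, so its area exceeds $r^2/12$. On this set $r(\cdot)>L$, and it lies in $\mathbb D(a,2r/\alpha)$. Safety would give $r^2/12\le4r^2/50$, which is false.

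If the cells of $k$ and $k'$ share a point $x$, both seeds are at distance $r(x)$ from $x$. By \eqref{eq:void}, $r(x)\le4L+2\alpha\|\bm s_k-a\|$, and so
\[
\|\bm s_{k'}-a\|\le(1+4\alpha)\|\bm s_k-a\|+8L .
\]
If $\bm s_j\in\mathbb D(a,2)$, the seeds of $U_t(j)$ therefore lie within $(2+2L/\alpha)(1+4\alpha)^t$ of $a$. Hence
\[
\sum_k\rho^{d(j,k)/2}\le L(2+2L/\alpha)^2\sum_{t\ge0}\{(1+4\alpha)^2\sqrt\rho\}^t=:M<\infty ,
\]
and $j$ is tame.

\medskip\noindent\emph{Step 3: most anchors are safe.}
Fix $z\in\mathcal S$ and $\alpha_2\in(0,\alpha_1/16]$. Choose $L$ so large that $8/L\le\alpha_2/2$ and $64\pi e^{-L^2/16}\le\alpha_2$. Tile $\mathcal S$ by equal squares with side in $[L/4,L/2]$. A point with $r(x)>L$ lies in an empty tile, and the tiles are empty independently with probability at most $e^{-L^2/16}$.

For $t\ge L$, at most $64\pi t^2/L^2$ tiles meet $\mathbb D(z,t)$. By Chernoff's bound, outside an event of probability $2e^{-ct^2}$, at most $2\alpha_2t^2/L^2$ of them are empty and the disc contains at most $8t^2$ seeds. Then $\nu(\mathbb D(z,t))\le\alpha_2t^2$. Put $h'=h/4$, which exceeds $L$ for large $n$. A union bound over $t=h',2h',4h',\dots$ shows that, with probability at least $1-Ce^{-ch^2}$,
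\[
\nu(\mathbb D(z,t))\le4\alpha_2t^2\qquad\text{for all }t\ge h'.
\]

On this event, an anchor $a\in\mathbb D(z,h')$ has $\nu(\mathbb D(a,t))\le16\alpha_2t^2\le\alpha_1t^2$ for $t\ge h'$. If it is unsafe, it therefore violates the definition at a radius $t_a\in[1,h')$. By the Vitali covering lemma, the discs $\mathbb D(a,t_a)$ have a disjoint subfamily whose threefold enlargements cover them all. Summing over this subfamily, the number of unsafe anchors in $\mathbb D(z,h')$ is at most
\[
C_*\sum t_a^2\le \frac{C_*}{\alpha_1}\,\nu(\mathbb D(z,2h'))\le\frac{16C_*\alpha_2}{\alpha_1}\,h'^2,
\]
where $C_*$ is an absolute constant.

For large $n$, the disc $\mathbb D(z,h')$ contains at least $c_*h'^2$ anchors, where $c_*$ is also absolute. Outside an event of probability $e^{-ch^2}$, at least $p_0c_*h'^2/2$ of them are marked. Fix $\alpha_2$ so that $16C_*\alpha_2/\alpha_1\le p_0c_*/4$. This fixes $L$ and $M$ in terms of $\rho$. With probability at least $1-Ce^{-ch^2}$, the disc then contains at least $ch^2$ anchors that are both safe and marked.

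\medskip\noindent\emph{Step 4: conclusion.}
Take a union bound over the at most $4n$ points $z\in\mathbb Z^2\cap\mathcal S$. Then condition on there being exactly $n$ seeds, an event of probability at least $c/\sqrt n$. For the uniform map, the conclusion of Step 3 holds at all these points with probability at least $1-Cn^{3/2}e^{-cN_n}$.

Each $\bm s_i$ is within distance $2$ of such a point $z$. By Step 2, a safe marked anchor has the patches of its unbalanced pairs within a bounded distance of it. For anchors in $\mathbb D(z,h/4)$ and large $n$, these patches lie in $\B_i$. Hence $D_{m,m'}(\B_i)\ge cN_n$ for all $i$ and all $m\ne m'$. Theorem~\ref{thm:select} gives $\mathcal E_n(\widehat m)\le Cne^{-cN_n}$. For $C_1$ large, the polynomial factors in both bounds are absorbed by reducing $c$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $w=\sqrt{c_1\log n}\ge h$, and place $\lfloor\sqrt n/(3w)\rfloor^2$ disjoint square blocks of side $3w$ in $\mathcal S$. Call a block \emph{usable} if it contains at most $18w^2$ seeds and its central square of side $w$ contains a seed. Each block is usable with probability tending to one. By Markov's inequality, with probability tending to one there are $J\ge\sqrt n$ usable blocks. Choose a central seed in each. Their windows $\B^1,\dots,\B^J$ are disjoint, and each has at most $18c_1\log n$ counties.

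Take $b=0$, $\tau_j=1$, a common $\sigma$, and two types $m\ne m'$. Let $A_0$ have type $m$ everywhere, with weights $\kappa/\deg(j)$. Let $A_t$ be obtained from $A_0$ by changing the rows in $\B^t$ to type $m'$, with weights of the same form. A procedure that makes no error under $A_t$ labels exactly one of these windows $m'$, and so identifies $t$.

Put $E=A_t-A_0$ and $H_s=E(I-A_0-sE)^{-1}$ for $s\in[0,1]$. The nonzero rows of $H_s$ lie in $\B^t$, and each has absolute sum at most $(1-\rho)^{-1}$. Since $(I-A_0)(I-A_t)^{-1}=I+H_1$, the laws $P_t$ and $P_0$ of the latent fields satisfy
\begin{align*}
\KL(P_t\|P_0)&=\log\frac{\det(I-A_t)}{\det(I-A_0)}+\tr H_1+\tfrac12\|H_1\|_F^2\\
&=-\int_0^1\tr H_s\,ds+\tr H_1+\tfrac12\|H_1\|_F^2\ \le\ \frac{3|\B^t|}{(1-\rho)^2}.
\end{align*}
By Fano's inequality, the average probability of identifying $t$ from the counts is at most
\[
\frac{54c_1(1-\rho)^{-2}\log n+\log2}{\frac12\log n}.
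\]
This is below $\frac12$ when $c_1=(1-\rho)^2/300$ and $n$ is large.
\end{proof}

\end{document}
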